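# Agnostically Learning Halfspaces with Shallow Margin Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The margin error rate of a halfspace counts its mistakes and ignores how far from the hyperplane they lie. We determine how this distance affects the time needed to match that rate. Suppose the halfspace agrees with the Bayes classifier beyond distance $\rho$ from its hyperplane, and the labels are noise-free beyond distance $R$, where $\mu\le\rho\le R\le1$. For *any* marginal distribution on the unit ball, a single-pass kernel algorithm with no tuning parameters comes within $\epsilon$ of the $\mu$-margin error rate in time
$$(2/R)^{O\left(\frac{\sqrt{\rho R}}{\mu}\log\frac2\epsilon\right)}.$$
For $\rho=R=1$ nothing is assumed, and we recover the exponent $1/\mu$ of Shalev-Shwartz, Shamir and Sridharan [19]. If the halfspace is Bayes optimal, as under Massart or Tsybakov noise, the time drops to $(2/\epsilon)^{O(1/\sqrt\mu)}$. Statistical query lower bounds show that the exponent $\sqrt{\rho R}/\mu$ is optimal up to a logarithmic factor for all $\rho$ and $R$, at inverse polynomial accuracy. In the Bayes optimal case they also match the dependence on $\epsilon$.

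## 1 Introduction

Margins make it possible to learn halfspaces at a cost that does not depend on the dimension. Let $\mathcal X$ be the unit ball of a Hilbert space and let $\mathcal D$ be a distribution over $\mathcal X\times\{0,1\}$. A randomized classifier $h:\mathcal X\to[0,1]$ has error $\mathrm{err}(h)=\mathbb E|h(\mathbf x)-y|$. For a unit vector $\mathbf w$, write $h_{\mathbf w}(\mathbf x)=\mathbf 1(\langle\mathbf w,\mathbf x\rangle>0)$ and
$$\mathrm{err}_\mu(\mathbf w)=\Pr\big[h_{\mathbf w}(\mathbf x)\ne y\ \vee\ |\langle\mathbf w,\mathbf x\rangle|\le\mu\big].$$
The learner does not know $\mathbf w$. It must return a classifier, not necessarily a halfspace, with
$$\mathrm{err}(h)\le\mathrm{err}_\mu(\mathbf w)+\epsilon.\tag{1}$$

Ben-David and Simon [1] achieved this in time $\exp(\tilde O(1/\mu^2))$, where $\tilde O$ hides logarithms of $1/\mu$ and $1/\epsilon$. Under the Exponential Time Hypothesis, that is nearly the best possible for learners that output a halfspace [8]. Shalev-Shwartz, Shamir and Sridharan [19, 20] reduced the time to $\exp(\tilde O(1/\mu))$, by kernel regression against polynomial approximations of the threshold function. Their exponent can be divided by $\alpha$ if one accepts $\alpha$ times the margin error [2].

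Equation (1) charges the same amount for a point just across the hyperplane as for a point on the far side of the ball. Yet in many natural models the mistakes are shallow. The true boundary may be slightly curved, or the instances may have been measured imprecisely. We therefore ask: *how does the cost of matching the margin error rate depend on the depth of the errors?*

The answer involves two depths. The first, $\rho$, measures how far from the hyperplane the halfspace can be *wrong*, in the sense of predicting the less likely label. The second, $R$, measures how far from it the labels can be *noisy*. The exponent of the running time is their geometric mean, divided by the margin.

One special case has been studied at length. Under Massart noise, each label of a halfspace is flipped with an instance-dependent probability of at most $\bar\eta<1/2$. Error $\bar\eta+\epsilon$ can be reached in polynomial time [4, 5, 6], but this may be far above the error of the halfspace. Reaching the latter has superpolynomial statistical query complexity [5], and quasi-polynomial lower bounds hold even for approximating it [7, 17]. To our knowledge, the best dimension-free upper bound for arbitrary marginals has been the agnostic one, $\exp(\tilde O(1/\mu))$. We obtain upper and lower bounds that both have exponent $1/\sqrt\mu$, up to logarithms. This also addresses the suggestion in [19] to study the computational effect of noise conditions.

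The main ideas, and their sources, are as follows.

- We keep the kernel of [19] but replace regression by calibration. The algorithm forecasts the probability of the label so that, at each forecast level, the residuals are nearly orthogonal to the kernel space. This is multicalibration [13], which is known to imply agnostic guarantees [11]. Our procedure combines the hedging rule of [10, 12] with the kernel potential of [22]. The new part is the guarantee we derive from it.

- The analysis uses a separate polynomial for each level. That polynomial may be enormous wherever the sign of the residual is known. One-sided approximations were used in a similar spirit for reliable learning [15]. Polynomial reweightings were used for Tsybakov noise under structured marginals [9].

- The polynomial then needs to be bounded only on an interval such as $[-R,\rho]$, and a bounded polynomial can rise faster near an endpoint. This produces the geometric mean, just as it does in Paturi's theorem on symmetric Boolean functions [18].

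- The lower bounds hide a function with no low-degree Fourier coefficients among many variables, as in [3, 21]. For $\rho=R$, the correlation between majority and parity used in [14] already gives such a bound. For $\rho<R$ we use a parabola and a damped parity. For small $\epsilon$ we prove an interpolation lemma that empties the margin without changing any low-degree moment.

### 1.1 Main Results

Let $\eta(\mathbf x)=\Pr[y=1\mid\mathbf x]$, and let $\kappa$ be the cost of one inner product in $\mathcal X$. The following definition is somewhat more general than the description above.

**Definition 1** *Fix a unit vector $\mathbf w$. An interval $[a,b]\subseteq[-1,1]$ is a* crossing interval *for the level $t\in(0,1)$ if, almost surely,*
$$\langle\mathbf w,\mathbf x\rangle<a\ \Rightarrow\ \eta(\mathbf x)\le t,\qquad\qquad\langle\mathbf w,\mathbf x\rangle>b\ \Rightarrow\ \eta(\mathbf x)\ge t.$$
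*For $0<\rho\le R\le1$, we call $\mathbf w$* $(\rho,R)$-shallow *if every level has a crossing interval whose part on one side of the origin has length at most $\rho$, and whose part on the other side has length at most $R$. A part may be empty, and the sides may depend on the level.*

Every $\mathbf w$ is $(1,1)$-shallow. There are two main examples beyond that.

**(A) Bounded depths.** Suppose $\Pr[y\ne h_{\mathbf w}(\mathbf x)\mid\mathbf x]$ is at most $1/2$ when $|\langle\mathbf w,\mathbf x\rangle|>\rho$, and is zero when $|\langle\mathbf w,\mathbf x\rangle|>R$. Then $[-R,\rho]$ is a crossing interval for $t\le1/2$, and $[-\rho,R]$ is one for $t>1/2$. So $\mathbf w$ is $(\rho,R)$-shallow.

**(B) Displaced instances.** Suppose $\rho\le1/2$ and, for some nondecreasing transfer function $\phi$,
$$\phi(\langle\mathbf w,\mathbf x\rangle-\rho)\le\eta(\mathbf x)\le\phi(\langle\mathbf w,\mathbf x\rangle+\rho).$$
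This holds if labels are drawn from a "fuzzy" halfspace, and an adversary who does not see them then moves each instance by at most $\rho$. Each level has a crossing interval of length at most $2\rho$, around the point where $\phi$ passes that level. So $\mathbf w$ is $(2\rho,2\rho)$-shallow.

Our general guarantee is stated in terms of the class introduced in [19],
$$P_B=\Big\{q(a)=\sum_{j\ge0}\beta_ja^j\ :\ \sum_{j\ge0}\beta_j^22^j\le B\Big\}.$$
Let $e_t(\mathbf x)$ be the conditional error of the label suggested by a forecast $t$. Thus $e_t=\eta$ for $t\le1/2$, and $e_t=1-\eta$ for $t>1/2$.

**Theorem 1** *Let $\mathcal D$ be arbitrary, let $\|\mathbf w\|\le1$, and let $\ell:\mathcal X\to\mathbb R$ be integrable. Suppose that for every $t\in(0,1)$ there is $q_t\in P_B$ such that, almost surely,*
$$e_t(\mathbf x)-(\eta(\mathbf x)-t)\,q_t(\langle\mathbf w,\mathbf x\rangle)\le\ell(\mathbf x).\tag{2}$$
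*Given $m$ examples, the algorithm of Section 2 runs in time $O(\kappa m^2)$. With probability at least $1-\delta$, its output $\tilde f$ satisfies*
$$\mathrm{err}(\tilde f)\le\mathbb E[\ell(\mathbf x)]+O\left(\frac{\sqrt{B\log(2/\delta)}}{m^{1/3}}\right).$$

Condition (2) does not ask $q_t$ to stay near $[0,1]$. Large values help whenever they have the sign of $\eta-t$. The next lemma supplies polynomials that use this freedom.

**Lemma 1** *Let $0<\mu\le\min\{l,r\}$ and $\epsilon\in(0,1)$. There is a polynomial $p$ of degree $O\big(\frac{\sqrt{lr}}\mu\log\frac2\epsilon\big)$, nondecreasing on all of $\mathbb R$, with*
$$p(-l)=0,\qquad p(-\mu)\le\epsilon,\qquad p(\mu)\ge1-\epsilon,\qquad p(r)=1.$$

From now on $0<\mu\le\rho\le R\le1$ and
$$\Lambda=\sqrt{\rho R}\,/\,\mu.$$
The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. Our main theorem is the following.

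**Theorem 2** *Let $\mathbf w$ be $(\rho,R)$-shallow for $\mathcal D$, let $\epsilon,\delta\in(0,1)$, and let*
$$m\ge(2/R)^{C\Lambda\log(2/\epsilon)}\,\log^{3/2}(2/\delta).$$
*The algorithm of Section 2 runs in time $O(\kappa m^2)$, and with probability at least $1-\delta$ its output satisfies $\mathrm{err}(\tilde f)\le\mathrm{err}_\mu(\mathbf w)+\epsilon$.*

The algorithm is not given $\mu$, $\rho$, $R$ or $B$. It therefore enjoys whichever instance of the bound is best for the distribution at hand. The two examples give:

**Corollary 1** *For constant $\delta$ and any marginal distribution, Equation (1) is achieved within the following times, up to the factor $\kappa$.*

| Assumption on $\mathbf w$ | Time |
|---|---|
| None | $(2/\epsilon)^{O(1/\mu)}$ |
| Agrees with the Bayes classifier beyond distance $\rho$ | $(2/\epsilon)^{O(\sqrt\rho/\mu)}$ |
| Is a Bayes classifier | $(2/\epsilon)^{O(1/\sqrt\mu)}$ |
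| Example (B) | $(1/\rho)^{O((\rho/\mu)\log(2/\epsilon))}$ |

In the third row the noise rate may be arbitrarily close to $1/2$. If the margin has probability at most $\epsilon$, the output is then within $2\epsilon$ of the Bayes error. In the last row, $\rho=O(\mu)$ gives time polynomial in $1/\mu$ for each fixed $\epsilon$.

We turn to lower bounds. A statistical query (SQ) learner [16] asks for expectations of functions $\mathcal X\times\{0,1\}\to[-1,1]$, and receives them up to an adversarial error. It has *cost* at most $Q$ if it makes at most $Q$ queries and tolerates errors of $1/Q$. It must succeed with probability $2/3$, and it may output any classifier.

**Theorem 3** *Let $\Lambda\ge C$ and $\epsilon=c/\sqrt\Lambda$. Every SQ learner that achieves Equation (1) for all $\mathcal D$ and $\mathbf w$ as in Example (A) has cost at least $(2/R)^{c\Lambda}$.*

The hard distributions satisfy $\mu<|\langle\mathbf w,\mathbf x\rangle|<R$ everywhere. For $R=\rho\le1/2$ they are thus also instances of Example (B), with $\phi$ the threshold function.

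In the Bayes optimal case, $\rho=\mu$, the factor $\log(1/\epsilon)$ in the exponent is needed too.

**Theorem 4** *Let $\Lambda=\sqrt{R/\mu}\ge C$ and $\epsilon\le\Lambda^{-C}$. Consider the distributions for which some unit vector $\mathbf w$ satisfies, almost surely,*
$$\mu<|\langle\mathbf w,\mathbf x\rangle|<R\qquad\text{and}\qquad\Pr[y\ne h_{\mathbf w}(\mathbf x)\mid\mathbf x]\le1/4.$$
*Every SQ learner that comes within $\epsilon$ of the Bayes error on all of them has cost at least*
$$(2/R)^{c\Lambda\log(1/\epsilon)/\log\Lambda}.$$

In both theorems the exponent is within a factor $O(\log\Lambda)$ of the one in Theorem 2. Appendix B gives an SQ version of our algorithm.

## 2 The Algorithm

We use the feature map of [19], namely $\psi(\mathbf x)=(2^{-j/2}\mathbf x^{\otimes j})_{j\ge0}$. It satisfies
$$\langle\psi(\mathbf x),\psi(\mathbf x')\rangle=\frac2{2-\langle\mathbf x,\mathbf x'\rangle},\qquad\|\psi(\mathbf x)\|^2\le2.$$
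For $q\in P_B$ and $\|\mathbf w\|\le1$, the vector $\mathbf u=(2^{j/2}\beta_j\mathbf w^{\otimes j})_{j\ge0}$ has
$$\|\mathbf u\|^2\le B,\qquad\langle\mathbf u,\psi(\mathbf x)\rangle=q(\langle\mathbf w,\mathbf x\rangle).\tag{3}$$

Divide $[0,1]$ into $J$ bins $[\frac{j-1}J,\frac jJ]$. Bin $j$ keeps a vector $\mathbf v_j$, which accumulates its residuals in feature space. Given an instance, the algorithm picks a forecast $g$ and a probability vector $\lambda$ on the bins that contain $g$. It picks them so that neither label can increase $\sum_j\|\mathbf v_j\|^2$ to first order.

**Algorithm 1** Calibrated Halfspace Learner

```
INPUT: (x_1,y_1), ..., (x_m,y_m)
INITIALIZE: J = 2⌈m^(1/3)⌉,  v_1 = ... = v_J = 0

RULE(x):
    s_j = <v_j, ψ(x)>  and  λ_j = 0   for all j
    If s_1 ≤ 0:       g = 0,  λ_1 = 1
    Else if s_J ≥ 0:  g = 1,  λ_J = 1
    Else: find j with s_j > 0 ≥ s_(j+1) by bisection
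          g = j/J,  λ_(j+1) = s_j/(s_j − s_(j+1)),  λ_j = 1 − λ_(j+1)

For i = 1, ..., m
    Define f_i(x) = Σ_{j>J/2} λ_j, with λ from RULE(x) at the current v's
    (g, λ) = RULE(x_i)
    v_j = v_j + λ_j (y_i − g) ψ(x_i)   for all j

OUTPUT: the average of f_1, ..., f_m
```

In each of the three cases of the rule,
$$(y-g)\sum_j\lambda_js_j\le0\qquad\text{for both }y\in\{0,1\}.\tag{4}$$

The vectors $\mathbf v_j$ are stored as combinations of the $\psi(\mathbf x_i)$, and each example enters at most two of them. A round therefore takes time $O(\kappa m)$, and training takes $O(\kappa m^2)$. To evaluate the output $\tilde f$ at a new point, we replay the updates on its scores $s_j$, in time $O((\kappa+\log m)m)$.

## 3 Proofs

We prove the upper bounds here. Theorems 3 and 4 are proved in Appendix A.

### 3.1 Proof of Theorem 1

By Equation (4), each round increases $\sum_j\|\mathbf v_j\|^2$ by at most $\sum_j\lambda_j^2\|\psi(\mathbf x_i)\|^2\le2$. The final vectors thus satisfy $\sum_j\|\mathbf v_j\|^2\le2m$.

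Let $t_j$ be the midpoint of bin $j$, and let $\mathbf u_j$ represent $q_{t_j}$ as in Equation (3). In particular, $|q_{t_j}(\langle\mathbf w,\mathbf x\rangle)|\le\sqrt{2B}$. Let $g_i(\cdot)$ and $\lambda_{ij}(\cdot)$ be the rule in force in round $i$, which depends only on earlier examples. Define
$$Z_i=\sum_j\lambda_{ij}(\mathbf x_i)\,(y_i-g_i(\mathbf x_i))\,q_{t_j}(\langle\mathbf w,\mathbf x_i\rangle).$$
By Cauchy–Schwarz,
$$\sum_{i=1}^mZ_i=\sum_j\langle\mathbf u_j,\mathbf v_j\rangle\le\sqrt{2JBm}.\tag{5}$$

Write $\mathbb E_i$ for expectation given the first $i-1$ examples. Since $t_j>1/2$ exactly when $j>J/2$,
$$\mathrm{err}(f_i)=\mathbb E_i\sum_j\lambda_{ij}(\mathbf x_i)\,e_{t_j}(\mathbf x_i).$$
Apply Equation (2) to each term, and use $|t_j-g_i|\le1/(2J)$ whenever $\lambda_{ij}>0$. This gives
$$\mathrm{err}(f_i)\le\mathbb E[\ell]+\mathbb E_i[Z_i]+\frac{\sqrt{2B}}{2J}.$$

As $|Z_i|\le\sqrt{2B}$, Azuma's inequality shows that with probability at least $1-\delta$,
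$$\sum_i\mathbb E_i[Z_i]\le\sum_iZ_i+4\sqrt{Bm\log(1/\delta)}.$$
The error is affine on classifiers with values in $[0,1]$. Averaging over $i$ and using Equation (5), we get
$$\mathrm{err}(\tilde f)\le\mathbb E[\ell]+\sqrt{\frac{2JB}m}+\frac{\sqrt{2B}}{2J}+4\sqrt{\frac{B\log(1/\delta)}m}.$$
The choice $J=\Theta(m^{1/3})$ completes the proof. ■

### 3.2 Proof of Lemma 1

We integrate a nonnegative polynomial whose mass on $[-l,r]$ lies almost entirely in $[-\mu,\mu]$.

Put $A=\sqrt{lr}/\mu\ge1$. Define $\theta_0\in(0,\pi)$ by $\cos\theta_0=(l-r)/(l+r)$, and parametrize $[-l,r]$ by
$$a(\theta)=\tfrac{l+r}2(\cos\theta-\cos\theta_0),\qquad\theta\in[0,\pi].$$
Then
$$\sin\theta_0=\frac{2\sqrt{lr}}{l+r}\ge\frac{\min\{l,r\}}{\sqrt{lr}}\ge\frac1A,$$
so $\theta_0\in[1/A,\pi-1/A]$.

Write $\Delta=|\theta-\theta_0|$. Taylor's theorem gives $|a(\theta)|\le\sqrt{lr}\,\Delta+\frac{l+r}4\Delta^2$. For $\Delta\le1/(2A)$ this is at most $\mu/2+\mu/8$. Hence
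$$|a(\theta)|\ge\mu\quad\Rightarrow\quad2A\Delta\ge1.\tag{6}$$
Also $|\sin\theta-\sin\theta_0|\le\Delta\le A\Delta\sin\theta_0$, which yields
$$\sqrt{lr}\,(1-A\Delta)\le|a'(\theta)|\le\sqrt{lr}\,(1+A\Delta).\tag{7}$$

Let $N=\lceil20A\rceil\le21A$, and take the normalized Fejér kernel
$$F(\theta)=\left(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\right)^2.$$
The function $F(\theta-\theta_0)+F(\theta+\theta_0)$ is an even trigonometric polynomial of degree less than $N$. It therefore equals $S(a(\theta))$ for a real polynomial $S$ of degree less than $N$.

If $\Delta\le1/N$, then $S\ge(2\sin\frac12)^2\ge0.8$. On the other hand, both $\theta-\theta_0$ and $\theta+\theta_0$ are at distance at least $\Delta$ from $2\pi\mathbb Z$. Writing $s=2A\Delta$, we obtain
$$0\le S(a(\theta))\le2\Big(\frac\pi{N\Delta}\Big)^2\le\frac{0.2}{s^2}.$$
For an integer $k\ge1$, Equations (6) and (7) now give
$$\int_{-l}^rS^{2k}\ \ge\ \frac2N\cdot\frac{\sqrt{lr}}2\cdot0.8^{2k}\ \ge\ \frac\mu{21}\,0.8^{2k}$$
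and
$$\int_{[-l,r]\setminus(-\mu,\mu)}S^{2k}\ \le\ 2\sqrt{lr}\int_1^\infty\Big(\frac{0.2}{s^2}\Big)^{2k}\Big(1+\frac s2\Big)\frac{ds}{2A}\ \le\ \mu\,0.2^{2k}.$$
The ratio of the second integral to the first is at most $21\cdot16^{-k}$. Take $k=\lceil\log_{16}(21/\epsilon)\rceil$ and
$$p(a)=\int_{-l}^aS^{2k}\Big/\int_{-l}^rS^{2k}.$$
This polynomial has degree at most $2kN$ and all the stated properties. ■

### 3.3 Proof of Theorem 2

Fix a level $t$ and a crossing interval $[a,b]$ as in Definition 1. We construct $q_t$, verify Equation (2), and bound the coefficients.

**The polynomial.** Let $a_0=b+\mu$ if $b<-\mu$, let $a_0=a-\mu$ if $a>\mu$, and let $a_0=0$ otherwise. We claim that
$$[a,b]\subseteq[a_0-l,\ a_0+r]\qquad\text{for }(l,r)=(2R,\rho)\text{ or }(l,r)=(\rho,2R).$$
If $a\le0\le b$, this follows from the definition. If $b<0$, then $b-a\le R$ and $b\le a_0\le b+\mu$, so $[a,b]\subseteq[a_0-2R,a_0]$. The case $a>0$ is symmetric.

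Let $p$ be the polynomial of Lemma 1 for this pair $(l,r)$, translated by $a_0$. Its degree is at most $D=O(\Lambda\log(2/\epsilon))$. We have $\min\{b,-\mu\}\le a_0-\mu$ and $\max\{a,\mu\}\ge a_0+\mu$. Therefore:

- $p\ge0$ on $[a,\infty)$, and $p\le1$ on $(-\infty,b]$;
- $p\le\epsilon$ on $(-\infty,\min\{b,-\mu\}]$;
- $p\ge1-\epsilon$ on $[\max\{a,\mu\},\infty)$.

Set
$$q_t=\frac{p-\mathbf 1(t>1/2)}{\max\{t,1-t\}}.$$

**The pointwise inequality.** Fix $\mathbf x$, and abbreviate $G=\langle\mathbf w,\mathbf x\rangle$ and $\eta=\eta(\mathbf x)$. The left side of Equation (2) is $\Phi(p(G))$, where
$$\Phi(s)=e_t-(\eta-t)\,\frac{s-\mathbf 1(t>1/2)}{\max\{t,1-t\}}.$$
This function is affine, and its slope lies in $[-1,1]$. By Definition 1, it is almost surely nondecreasing if $G<a$ and nonincreasing if $G>b$.

For $t\le1/2$ we have $\Phi(0)=\eta$ and $\Phi(1)=\frac t{1-t}(1-\eta)$. For $t>1/2$ we have $\Phi(0)=\frac{1-t}t\eta$ and $\Phi(1)=1-\eta$. In both cases,
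$$\Phi(0)\le\eta,\qquad\Phi(1)\le1-\eta.$$

Suppose first that $G<-\mu$.

- If $G<a$, then $\Phi$ is nondecreasing and $p(G)\le\epsilon$.
- If $a\le G\le b$, then $0\le p(G)\le\epsilon$.
- If $G>b$, then $\Phi$ is nonincreasing and $p(G)\ge0$.

Each case gives $\Phi(p(G))\le\Phi(0)+\epsilon\le\eta+\epsilon$. Symmetrically, $G>\mu$ gives $\Phi(p(G))\le1-\eta+\epsilon$.

Now suppose $|G|\le\mu$. We can have $p(G)<0$ only if $G<a$, and $p(G)>1$ only if $G>b$. Clipping $p(G)$ to $[0,1]$ therefore cannot decrease $\Phi$, and so $\Phi(p(G))\le\max\{\eta,1-\eta\}\le1$.

Thus Equation (2) holds with
$$\ell(\mathbf x)=\epsilon+\Pr\big[h_{\mathbf w}(\mathbf x)\ne y\ \vee\ |G|\le\mu\ \big|\ \mathbf x\big],$$
whose mean is $\mathrm{err}_\mu(\mathbf w)+\epsilon$.

**The coefficients.** We use Bernstein's growth inequality: a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ has modulus at most $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^D\le(2|\zeta|+1)^D$ at each $\zeta\in\mathbb C$.

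Our $p$ is bounded by $1$ on $[a_0-l,a_0+r]$. This interval has half-length at least $R$, and its center lies in $[-2,2]$. Mapping it onto $[-1,1]$ sends the circle $|z|=\sqrt2$ into the disc $|\zeta|\le3.5/R$. Hence $|p|\le(8/R)^D$ and $|q_t|\le4(8/R)^D$ on that circle. By Parseval's identity, $\sum_j\beta_j^22^j$ is the mean of $|q_t|^2$ over the circle. So $q_t\in P_B$ for
$$B=16\,(8/R)^{2D}.$$

Theorem 1 now gives error at most $\mathrm{err}_\mu(\mathbf w)+2\epsilon$ once $m\ge C(B\log(2/\delta)/\epsilon^2)^{3/2}$. Replacing $\epsilon$ by $\epsilon/2$ and recalling that $\Lambda\ge1$ proves the theorem. ■

## 4 Discussion

The exponent $1/\mu$ of [19] can be read as the product of $\sqrt{\rho/\mu}$ and $\sqrt{R/\mu}$ at their worst values. The first factor pays for deep disagreement with the Bayes classifier, and the second pays for deep noise. One algorithm adapts to both, and for SQ learners both are necessary.

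The results have three limitations. First, Definition 1 is an almost-sure condition. If it fails on a set of probability $\zeta$, Theorem 1 loses an additional $O(\zeta\sqrt B)$, so our analysis tolerates only exponentially rare exceptions. Second, for general $\rho$ our bounds match at accuracy $\Lambda^{-1/2}$. They do not determine the complexity at constant $\epsilon$, or as $\epsilon\to0$ with $\rho\gg\mu$ fixed. Third, the lower bounds apply only to SQ learners.

## A Proofs of the Lower Bounds

### A.1 A common construction

Let $M=\lceil20000/R\rceil$. For a matrix $u\in\{\pm1\}^{N\times M}$ and a secret $\sigma\in[M]^N$, let $u_\sigma=(u_{i,\sigma_i})_{i\le N}$. Call a function on $\{\pm1\}^N$ *high* if all its Fourier coefficients of degree at most $N/50$ vanish. In particular, a high function has mean zero.

**Lemma 2** *Let $\pi_1\in[0,1/2]$ and $\pi_0=1-\pi_1$. Let $H_0,H_1$ be high functions with $|H_y|\le1$ and $\pi_y+H_y\ge0$. Define*
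$$\mathcal D_\sigma(u,y)=2^{-NM}\big(\pi_y+H_y(u_\sigma)\big),\qquad T=M^{N/400}.$$
*Let $\gamma\ge9/T^2$. Any SQ learner that achieves error at most $\pi_1-\gamma$ on every $\mathcal D_\sigma$ has cost at least $T/3$.*

**Proof** For uniform $u$, the functions $H_y(u_\sigma)$ and $H_y(u_{\sigma'})$ are orthogonal unless $\sigma$ and $\sigma'$ agree in at least $D=\lfloor N/50\rfloor+1$ places. For independent uniform secrets, this has probability at most
$$\binom NDM^{-D}\le(50e/M)^D\le M^{-D/2}\le T^{-4}.$$
Hence $\|\mathbb E_\sigma[\varepsilon_\sigma H_y(u_\sigma)]\|_2\le T^{-2}$ for any signs $\varepsilon_\sigma$.

Let $\mathcal D_*(u,y)=2^{-NM}\pi_y$. For a query $\varphi$, Cauchy–Schwarz with a suitable choice of signs gives
$$\mathbb E_\sigma\big|\mathbb E_{\mathcal D_\sigma}\varphi-\mathbb E_{\mathcal D_*}\varphi\big|\le\sum_y\mathbb E_\sigma\big|\mathbb E_u[H_y(u_\sigma)\varphi(u,y)]\big|\le\frac2{T^2}.$$

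Suppose the cost is at most $Q=T/3$. Fix the learner's coins and answer its queries with their expectations under $\mathcal D_*$. Let $h$ be its output. Under $\mathcal D_*$ every classifier has error at least $\pi_1$.

Apply Markov's inequality to each query and to the function $|h(u)-y|$. Except with probability $2Q^2/T^2+2/(\gamma T^2)\le4/9$ over $\sigma$, all the answers are legal for $\mathcal D_\sigma$ and $h$ has error greater than $\pi_1-\gamma$ under $\mathcal D_\sigma$. Now average over the coins. For some $\sigma$, the learner succeeds with probability at most $4/9$ against the oracle that gives the $\mathcal D_*$ answer whenever it is legal. ■

Next we place these distributions in the unit ball. Let $N=nk$ with $k$ even, and split the rows into $n$ blocks of size $k$. Let $z_j$ be half the sum of the entries of $u_\sigma$ in block $j$. It is an integer in $[-k/2,k/2]$. For uniform $u$, its most likely value is $0$, which has probability
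$$b_0=\binom k{k/2}2^{-k}\ge\frac1{\sqrt{2k}}.$$

Write $u^{(j)}\in\{\pm1\}^{kM}$ for block $j$ of $u$, and define the unit vectors
$$\tilde u_j=\tfrac1{\sqrt2}\big(u^{(j)}/\sqrt{kM},\ 1\big),\qquad\mathbf x(u)=\big(n^{-1/2}(\tilde u_j\otimes\tilde u_j)_{j\le n},\ 0\big).$$
The map $u\mapsto\mathbf x(u)$ is injective and does not depend on $\sigma$. So Lemma 2 applies to the image distributions.

For $|\beta|\le k$, the quantity $z_j-\beta$ is the inner product of $\tilde u_j$ with a vector of squared norm $k^2M/2+2\beta^2\le k^2M$. Take tensor products of such vectors, and use the last coordinate to bring the norm up to $1$. It follows that whenever $|\beta|,|\beta'|\le k$ and $0<\alpha\le1/(k^2M)$, there is a unit vector $\mathbf w_\sigma$ with
$$G:=\langle\mathbf w_\sigma,\mathbf x(u)\rangle=\frac\alpha n\sum_{j=1}^n(z_j-\beta)(\beta'-z_j).\tag{8}$$
Moreover, $|G|\le9/(4M)<R$ for every $u$.

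### A.2 Proof of Theorem 3

We use one block, so $N=k$ and $z=z_1$. Let $L=\lfloor\rho/(10^6\mu)\rfloor$ if this number is at least $40$, and let $L=1$ otherwise. Let $\alpha=5\mu/L$, and let $k$ be the largest multiple of $6$ with $k^2\le1/(\alpha M)$.

In both cases $L=\Theta(\rho/\mu)$, so $k=\Theta(\Lambda)$. We also have $L\le k$. For $L=1$ this holds because $\Lambda\ge C$. For $L\ge40$ it holds because $R/\mu\ge10^6L$ implies $1/(\alpha M)\ge4L^2$.

**The halfspace.** In Equation (8), take
$$G=\alpha\,(z+\tfrac12)(L-\tfrac12-z).$$
This is positive exactly when $0\le z<L$. The two factors are half-integers with sum $L$, so $|G|\ge\alpha L/4>\mu$ always. If $|z|<L$, then $|G|\le2\alpha L^2=10\mu L$.

**The labels.** Let $\nu=k/3+1$, which is odd, and let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Define
$$U(z)=\left(\frac{T_\nu(2z/k)}{2\nu z/k}\right)^2,\qquad W=(-1)^zU(z).$$
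Then $U$ is an even polynomial of degree $2k/3$. Since $|T_\nu(\sin\theta)|=|\sin\nu\theta|\le\min\{1,\nu|\sin\theta|\}$, we have
$$U(0)=1,\qquad0\le U(z)\le\min\{1,\ 9/(4z^2)\}\quad\text{for }|z|\le k/2.$$
Up to sign, $(-1)^z$ is the product of all $k$ entries of $u_\sigma$. Hence $W$ has no Fourier coefficients of degree below $k/3$, and it is high.

Let $\tau=9/16$ if $L=1$, and $\tau=9/(4L^2)$ otherwise. In both cases $W\le\tau$ whenever $|z|\ge L$. For $L=1$ this uses $W\le0$ at $z=\pm1$. Take $\pi_1=\frac12-\frac\tau4$ and $H_1=-H_0=W/4$. Then $u$ is uniform and
$$\eta=\tfrac12+\tfrac14(W-\tau).$$

**The depths.** Where $|z|\ge L$, we have $G<0$ and $\eta\le1/2$, so the halfspace agrees with the Bayes classifier. If $L\ge40$, every other point has $|G|\le10\mu L\le\rho$. If $L=1$, every other point has $z=0$, where $G>0$ and $\eta>1/2$. No point has $|G|>R$. The conditions of Example (A) therefore hold.

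**The advantage.** The margin is empty, so
$$\mathrm{err}_\mu(\mathbf w_\sigma)=\pi_1-\tfrac12\,\mathbb E\big[(W-\tau)\,\mathbf 1(0\le z<L)\big].$$
For $L=1$ the expectation is $7b_0/16$. For $L\ge40$, note that $W$ is even in $z$ and has mean zero, so $\mathbb E[W\mathbf 1(z\ge0)]=b_0/2$. The expectation is then at least
$$b_0\Big(\frac12-\sum_{z\ge L}\frac9{4z^2}-L\tau\Big)\ge b_0\Big(\frac12-\frac9{4(L-1)}-\frac9{4L}\Big)\ge\frac{b_0}3.$$
In both cases $\mathrm{err}_\mu(\mathbf w_\sigma)\le\pi_1-b_0/6$.

For small $c$ we have $\epsilon\le b_0/12$. The learner thus achieves error at most $\pi_1-\gamma$ with $\gamma=b_0/12$. For large $k$, this $\gamma$ exceeds $9M^{-k/200}$. By Lemma 2, the cost is at least $M^{k/400}/3\ge(2/R)^{c\Lambda}$. ■

### A.3 Proof of Theorem 4

Now we use many blocks, and the halfspace will accept only $z=(z_1,\dots,z_n)=0$. To keep the margin independent of $n$, we must remove all other short vectors $z$ from the distribution. The next lemma lets us do this with high functions. Let
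$$V=\{z\in\mathbb Z^n:\ \|z\|_2^2\le n/100,\ \|z\|_\infty\le k/2\}.$$

**Lemma 3** *Let $k\ge4$ and $n\ge11$. For every $F:V\to[-1,1]$ there is a high function $H$ that equals $F(z)$ when $z\in V$, and satisfies $|H|\le4\cdot0.88^n$ when $z\notin V$.*

**Proof** Write $\xi=u_\sigma$. For $\theta\in[-\pi,\pi]^n$,
$$e^{\mathrm i\langle\theta,z\rangle}=\prod_{j=1}^n\ \prod_{i\in\text{block }j}\big(\cos(\theta_j/2)+\mathrm i\,\xi_i\sin(\theta_j/2)\big).$$
Let $\Gamma(\theta)=\prod_j(\cos(\theta_j/2)+1/20)$. Weighting each monomial of degree $s$ by $20^{-s}$ shows that the coefficients of degree at most $N/50$ have total modulus at most $20^{N/50}\Gamma(\theta)^k$.

Call $\theta$ *good* if $\Gamma(\theta)\le(7/8)^n$. For good $\theta$, the last bound is at most $0.93^{nk}\le0.8^n$. For uniform $\theta$, the mean of $\Gamma$ is $(2/\pi+1/20)^n$. By Markov's inequality, $\theta$ is good except with probability at most $0.8^n$.

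For $v\in V$, start from the identity
$$\mathbf 1(z=v)=\mathbb E_\theta\,e^{\mathrm i\langle\theta,z-v\rangle}.$$
Discard the $\theta$ that are not good, discard the monomials of degree at most $N/50$, and take the real part. The result $H^v$ is high. It is invariant under permutations within blocks, so it is a function of $z$. Everywhere,
$$|H^v(z)-\mathbf 1(z=v)|\le2\cdot0.8^n.$$

The set $V$ is small:
$$|V|\le e^{4n/100}\Big(\sum_{s\in\mathbb Z}e^{-4s^2}\Big)^n\le1.1^n.$$
Consequently, for every $z$,
$$\sum_{v\in V}|H^v(z)-\mathbf 1(z=v)|\le2\cdot0.88^n\le\tfrac12.\tag{9}$$
The matrix $(H^v(z))_{z,v\in V}$ is therefore within $1/2$ of the identity in the $\ell_\infty$ operator norm. So there are coefficients $|c_v|\le2$ for which $H=\sum_vc_vH^v$ equals $F$ on $V$. Off $V$, Equation (9) gives $|H|\le4\cdot0.88^n$. ■

Let $\alpha=250\mu$, and let $k$ be the largest even integer with $k^2\le1/(\alpha M)$. Let $n$ be the largest integer with $(2k)^{-n/2}\ge2\epsilon$. Then
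$$k=\Theta(\Lambda),\qquad n=\Theta\big(\log(1/\epsilon)/\log\Lambda\big),$$
and $n\ge33$ if $C$ is large. Put $\pi_1=8\cdot0.88^n\le1/8$.

By Lemma 3, there are high functions $H_0,H_1$ such that
$$(\pi_0+H_0,\ \pi_1+H_1)=\begin{cases}(0,1)&\text{if }z=0,\\(0,0)&\text{if }z\in V\setminus\{0\},\end{cases}$$
and $|H_0|,|H_1|\le\pi_1/2$ off $V$. They satisfy the hypotheses of Lemma 2. In Equation (8), take $\beta'=-\beta=1/15$, so that
$$G=\alpha\Big(\frac1{225}-\frac{\|z\|_2^2}n\Big).$$

The distribution $\mathcal D_\sigma$ has two kinds of points.

- Points with $z=0$ have total probability $b_0^n$. They have label $1$, and $G=\alpha/225>\mu$.
- Points with $z\notin V$ have $G<-\alpha/180<-\mu$, and $\eta\le\frac{3\pi_1/2}{1-\pi_1}\le\frac14$.

Hence $\mathcal D_\sigma$ belongs to the class in the theorem. Since $H_1$ has mean zero, $\Pr[y=1]=\pi_1$, and so the Bayes error is $\pi_1-b_0^n$.

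By the choice of $n$, we have $\epsilon\le b_0^n/2$. The learner thus achieves error at most $\pi_1-\gamma$ with $\gamma=b_0^n/2$. For large $k$, this $\gamma$ exceeds $9M^{-nk/200}$. By Lemma 2, the cost is at least
$$M^{nk/400}/3\ \ge\ (2/R)^{c\Lambda\log(1/\epsilon)/\log\Lambda}.\qquad■$$

## B A Statistical Query Version of the Algorithm

Suppose $\mathcal X\subseteq\mathbb R^d$. The polynomials in Section 3.3 have degree at most $D=O(\Lambda\log(2/\epsilon))$. We may therefore truncate $\psi$ at degree $D$, which leaves at most $(d+1)^D$ coordinates. Let $\mathbf v=(\mathbf v_j)_{j\le J}$. In round $i$, estimate the expected update
$$\Delta_i=\Big(\mathbb E\big[\lambda_{ij}(\mathbf x)\,(y-g_i(\mathbf x))\,\psi(\mathbf x)\big]\Big)_{j\le J}$$
to Euclidean accuracy $1/m$, using one query per coordinate, and add the estimate to $\mathbf v$.

Each estimate has norm at most $3$, so $\|\mathbf v\|\le3m$ throughout. Equation (4) gives $\langle\mathbf v,\Delta_i\rangle\le0$, so $\|\mathbf v\|^2$ grows by at most $15$ per round. Hence $\|\sum_i\Delta_i\|\le\sqrt{15m}+1$. In the notation of Section 3.1,
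$$\sum_i\mathbb E_i[Z_i]\le\sqrt{JB}\,(\sqrt{15m}+1).$$
This replaces Equation (5) and Azuma's inequality, and the rest of the proof is unchanged.

The resulting SQ learner achieves Equation (1) at cost $(2d/R)^{O(\Lambda\log(2/\epsilon))}$. The hard distributions of Appendix A have dimension $d=O(\mu^{-2}\log(1/\epsilon))$. On them, this exponent exceeds the one in Theorem 2 by at most a factor $O(\log(1/\mu)+\log\log(1/\epsilon))$.
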